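# Wasserstein Robust Classification Error: Reduction to Bounded Dimension and Direct Multiclass Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate losses can rank classifiers in the opposite order to Wasserstein robust classification error, and with three or more classes the direct minimization of this error is a nonconvex problem. We prove that, for Euclidean perturbations of Gaussian inputs with arbitrary labels, the problem has bounded dimension. Suppose that the input distribution has bounded $\chi^2$-divergence from the standard Gaussian on $\mathbb R^n$. Then there is a 1-Lipschitz map into $\mathbb R^m$, with $m$ independent of $n$, from which a random 1-Lipschitz affine map recovers the labeled distribution up to Wasserstein distance $\delta$. This one map approximately preserves the optimal robust risk for every bounded loss, radius, and Wasserstein order. We derive two consequences for every fixed number of classes. First, a deterministic classifier whose robust error is within $\delta$ of the optimum over all measurable classifiers can be learned in time polynomial in $n$. Second, for Gaussian inputs, a random subspace of bounded dimension has nearly the same optimal robust error as the whole space. The optimum can therefore be estimated from a number of label queries that does not depend on $n$.

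## 1. Introduction

Wasserstein distributionally robust optimization (WDRO) judges a hypothesis by its expected loss under the least favorable distribution near a reference law. For a law $P$ of labeled inputs, a scoring function $f$, and a loss $\ell$, write

$$
\mathcal R_p(f;P,\varepsilon,\ell)=\sup_{Q:\,W_p(P,Q)\le\varepsilon}\mathbb E_Q[\ell(Y,f(X))],
\qquad
\mathcal R_p^*(P,\varepsilon,\ell)=\inf_f\mathcal R_p(f;P,\varepsilon,\ell).
\tag{1}
$$

Transport preserves labels, $p\in[1,\infty]$, and the infimum runs over all measurable $f$. The zero-one loss gives the Wasserstein robust classification error, which for $p=\infty$ is the usual adversarial error.

Le, Dao, Nguyen, and Chu (2025) show that a loss orders hypotheses as this error does only if it is the zero-one loss, up to a positive factor and label-dependent offsets. They therefore attack the error directly, and obtain lower bounds on it for a given classifier. This leaves the problem that surrogate losses were meant to solve. Can the error itself be minimized efficiently, and can its optimal value be computed? We answer both questions for Gaussian inputs and Euclidean transport, with no assumption on the labels and no restriction on the competing classifiers.

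**Surrogate losses and convex relaxations.** For two classes and $p=\infty$, the optimal error is the value of an optimal transport problem (Bhagoji et al., 2019). In that setting, Meunier et al. (2022) show that convex margin losses are inconsistent, and Frank and Niles-Weed (2023) characterize the consistent ones. With three or more classes, the transport formulations describe randomized classifiers (García Trillos et al., 2023). The deterministic problem is instead an independent set problem in a conflict graph (Dai et al., 2023). The two values can differ by a constant, even for the distributions studied here (Example 3). Solving the convex relaxation therefore does not solve (1).

**Efficient robust learning.** VC classes can be learned robustly at optimal statistical rates (Hanneke and Shaeiri, 2026), but robust learning can be computationally much harder than ordinary learning (Bubeck et al., 2019). The closest efficient algorithms control classification error and boundary volume. Lange and Vasilyan (2025) compete with halfspaces under subgaussian isotropic log-concave inputs. Lange, Marcussen, and Vasilyan (2026a) compete with general functions of small boundary volume under Gaussian inputs, and a companion paper properly learns Lipschitz functions (2026b). Our benchmark is the multiclass optimum $\mathcal R_p^*$ itself, with no multiplicative loss in the error or the radius.

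**Dimension reduction in Gaussian space.** De and Servedio (2014) decompose low-degree polynomials into boundedly many pieces that are jointly almost Gaussian. De, Mossel, and Neeman (2017) use this to show that nearly optimal noise-stable partitions exist in bounded dimension. Ghazi, Kamath, and Raghavendra (2018) improve the bounds by restricting functions to a random subspace. These noise-stability problems have a fixed finite description, whereas our instance is an arbitrary labeling of $\mathbb R^n$. We must reduce the instance without knowing its solution, and transfer classifiers in both directions. We use a variant of the De–Servedio decomposition and the restriction map of Ghazi et al. The main new step is that the gradients of the pieces span affine slices, over which the labeled distribution can be approximately disintegrated.

**Contributions.**

- Theorem 1 reduces the labeled distribution to bounded dimension by a 1-Lipschitz map and approximately reverses the reduction by a random 1-Lipschitz map. Corollary 2 transfers the optimal WDRO risks of all bounded losses at once.
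- Theorem 5 gives a polynomial-time approximation scheme for minimizing Wasserstein robust classification error over all deterministic classifiers. It holds for every fixed number of classes and every $p\in[1,\infty]$.
- Theorem 6 shows that, for Gaussian inputs, a random subspace of bounded dimension determines the optimal error. It is an analogue for Gaussian space of the sampling theorem for dense constraint satisfaction problems (Alon et al., 2003).

**Organization.** Section 2 fixes the setting. Section 3 states the reduction, Section 4 gives its algorithmic consequences, and Section 5 discusses its limits. Appendix A develops the Gaussian estimates, and Appendix B proves the main results.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\gamma_n$ for the standard Gaussian law on $\mathbb R^n$, and $\|\cdot\|_r$ for the norm of $L^r(\gamma_n)$.

**Data space and reference distribution.** Let $K\ge2$ and $B\ge1$. The class $\mathcal P(n,K,B)$ consists of all laws $P$ on $\mathbb R^n\times[K]$ whose input marginal $\mu$ satisfies
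$$\|d\mu/d\gamma_n\|_2\le B.$$
The conditional law of the label is arbitrary. We denote by $\rho_y$ the density of $P(\,\cdot\times\{y\})$ with respect to $\gamma_n$, so that $\|\rho_y\|_2\le B$. For a map $\Pi$ on inputs, $\Pi_\#P$ is the law of $(\Pi(X),Y)$ when $(X,Y)\sim P$.

**Hypotheses and losses.** Hypotheses are Borel maps into $\mathbb R^K$, and losses are Borel maps $\ell:[K]\times\mathbb R^K\to[0,1]$. When $\ell$ is omitted from (1), it is the zero-one loss, with ties counted as errors. Breaking ties cannot increase this loss, so in that case we identify hypotheses with Borel classifiers taking values in $[K]$.

**Ground cost and Wasserstein distance.** The cost $d((x,y),(x',y'))$ is $|x-x'|$ if $y=y'$ and $+\infty$ otherwise. The distance $W_p(P,Q)$ is the least $L^p$ norm of $d$ over couplings of $P$ and $Q$. We also use $\overline W(P,Q)$, the least expectation of $\min\{d,1\}$. These minima are attained because the costs are lower semicontinuous. The same definitions apply in every dimension.

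**Computational model.** We count operations on real numbers, including powers. A singular value decomposition is treated as exact and as having polynomial cost.

## 3. Reduction to Bounded Dimension

### 3.1 Encoding and decoding with Lipschitz maps

A 1-Lipschitz map pulls a robust classifier back to a robust classifier. Two problems therefore have nearly the same optimal risk if each can be approximately mapped onto the other by such maps, even randomly chosen ones. The following theorem provides maps in both directions.

**Theorem 1 (Reduction to bounded dimension).** *For every $K$, $B$, and $\delta\in(0,1)$, there is $m_0=m_0(K,B,\delta)$ with the following property. For every $n$ and every $P\in\mathcal P(n,K,B)$, there exist*

- *an integer $m\le m_0$ and a 1-Lipschitz map $\Pi:\mathbb R^n\to\mathbb R^m$, and*
- *a random 1-Lipschitz affine map $\Lambda:\mathbb R^m\to\mathbb R^n$, taking finitely many values and independent of $(X,Y)\sim P$,*

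*such that*
$$
W_1\bigl(P,\ \mathrm{Law}(\Lambda(\Pi(X)),Y)\bigr)\le\delta.
\tag{2}
$$

*Moreover, let $k=\lceil(14KB/\delta)^2\rceil$. There is an algorithm using $C(K,B,\delta)\,n^{O(k)}$ samples and operations that, with probability at least $1-\delta$, returns a polynomial map $\widehat\Pi$ of degree at most $k$ such that $\mathbb E|\widehat\Pi(X)|\le B\sqrt m$ and, for some pair $\Pi,\Lambda$ as above,*
$$
P\bigl(\widehat\Pi=\Pi\text{ on the closed ball of radius }1/\delta\text{ around }X\bigr)\ge1-\delta.
$$

The proof appears in Appendix B.2. The error in (2) is not normalized by the dimension, although two independent Gaussian inputs are at distance about $\sqrt{2n}$.

**Corollary 2 (Preservation of WDRO risks).** *If $\Pi$ and $\Lambda$ are as in (2), then for every $p\in[1,\infty]$, every $\varepsilon\ge0$, and every loss $\ell$,*
$$
\mathcal R_p^*(P,\varepsilon,\ell)\le\mathcal R_p^*(\Pi_\#P,\varepsilon,\ell)\le\mathcal R_p^*(P,\varepsilon+\sqrt\delta,\ell)+\sqrt\delta.
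$$

The proof appears in Appendix B.3. The loss need not be convex or continuous.

**Example 3 (Distributions covered by Theorem 1).**

1. **Gaussian inputs and Gaussian mixtures.** Any labeling of $\gamma_n$ has $B=1$. Adding standard Gaussian noise to any distribution $\nu$ supported in the ball of radius $R$ about the origin gives $\|d\mu/d\gamma_n\|_2^2=\iint e^{\langle a,a'\rangle}d\nu(a)\,d\nu(a')\le e^{R^2}$.

2. **Linear maps do not suffice.** Label a Gaussian input according to whether $|x|^2>n$. As $n\to\infty$, the label becomes independent of any linear image of bounded dimension, so the projected problem has error tending to $1/2$. Yet $|X|-\sqrt n$ converges in law to $N(0,1/2)$, so the original problem has adversarial error $O(\varepsilon)+o(1)$. The relevant coordinate is the polynomial $(|x|^2-n)/(2\sqrt n)$.

3. **The convex relaxation has a gap.** Take three equally likely classes. The first two coordinates of class $y$ are uniform on a disc of radius $0.01\varepsilon$ around vertex $y$ of an equilateral triangle with side $1.9\varepsilon$. The other coordinates are independent standard Gaussians, so $B$ does not depend on $n$. Among three points, one from each class, that share those other coordinates, at most one is robustly correct. Hence $\mathcal R_\infty^*=2/3$. No point is within $\varepsilon$ of all three discs, so guessing uniformly among the classes within distance $\varepsilon$ has robust error at most $1/2$.

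### 3.2 Dependence on the radius

For classification error, the slack in the radius can be removed. The adversarial error of a fixed classifier may change abruptly with the radius, but the optimal error cannot.

**Proposition 4 (Dimension-free continuity).** *For every $P\in\mathcal P(n,K,B)$, $p\in[1,\infty]$, $\varepsilon>0$, and $t\in(0,1]$,*
$$
\mathcal R_p^*(P,(1+t)\varepsilon)\le\mathcal R_p^*(P,\varepsilon)+22B\,t^{1/8}.
$$

The proof appears in Appendix B.4.

## 4. Minimizing Wasserstein Robust Classification Error

### 4.1 Learning from samples

Le et al. (2025) bound the robust error from below by a linear program that moves empirical mass among finitely many candidate points. After the reduction, one grid of bounded size serves as the candidate set for all data points, and the program also gives an upper bound.

Let $G\subset\mathbb R^m$ be finite, let $(t_i,y_i)\in G\times[K]$ for $i\in[N]$, and let $c:G\to[K]$. The program is
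$$
\widetilde{\mathcal R}_p(c;\varepsilon)=\max\Bigl\{\sum_{i,t}w_{it}\mathbf 1\{c(t)\ne y_i\}:\ w\ge0,\ \ \sum_{t\in G}w_{it}=\tfrac1N\ \ (i\in[N]),\ \ \sum_{i,t}w_{it}|t-t_i|^p\le\varepsilon^p\Bigr\}.
\tag{3}
$$
For $p=\infty$, the last constraint is replaced by $w_{it}=0$ whenever $|t-t_i|>\varepsilon$.

**Algorithm 1 (Direct minimization, with tolerance $\alpha$).**

1. Compute $\widehat\Pi:\mathbb R^n\to\mathbb R^m$ by Theorem 1 with accuracy $\alpha^2$.
2. Take a finite $\alpha^2$-net $G$ inside the ball of radius $B\sqrt m/\alpha^2$ about the origin. Let $\mathrm{rd}$ project onto this ball and then round to a nearest point of $G$.
3. Draw $N=\lceil K|G|/\alpha^6\rceil$ fresh samples $(x_i,y_i)$, and put $t_i=\mathrm{rd}(\widehat\Pi(x_i))$.
4. By enumeration, find $\widehat c:G\to[K]$ minimizing $\widetilde{\mathcal R}_p(c;\varepsilon+3\alpha)$. Let $v$ be the minimum.
5. Return $\widehat f=\widehat c\circ\mathrm{rd}\circ\widehat\Pi$ and $v$.

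**Theorem 5 (Direct minimization in polynomial time).** *Fix $K$, $B$, $\varepsilon>0$, and $\delta\in(0,1)$. There is a choice of $\alpha$ such that, for every $p\in[1,\infty]$, every $n$, and every $P\in\mathcal P(n,K,B)$, the output of Algorithm 1 satisfies*
$$
\mathcal R_p(\widehat f;P,\varepsilon)\le\mathcal R_p^*(P,\varepsilon)+\delta,
\qquad
|v-\mathcal R_p^*(P,\varepsilon)|\le\delta
$$
*with probability at least $1-\delta$. The sample size, the running time, and the time to evaluate $\widehat f$ are at most $Cn^c$. Here $C$ depends only on $K,B,\varepsilon,\delta$, and $c$ is polynomial in $K,B,\varepsilon,1/\varepsilon,1/\delta$.*

The proof appears in Appendix B.5. The classifier $\widehat f$ is deterministic, and the guarantee holds against a computationally unbounded adversary who knows it.

### 4.2 Estimating the optimum from a bounded number of queries

Suppose that $\mu=\gamma_n$, and let $\eta(x)$ be the conditional law of the label at $x$. A label query at $x$ returns an independent draw from $\eta(x)$. For an $n\times L$ matrix $Z$, let $P^Z\in\mathcal P(L,K,1)$ be the law with input $\xi\sim\gamma_L$ and label drawn from $\eta(Z\xi/|\xi|)$. This law uses only the labels on the column space of $Z$.

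**Theorem 6 (Random subspaces determine the optimal error).** *For every $K$, $\varepsilon>0$, and $\delta\in(0,1)$, there is $L=L(K,\varepsilon,\delta)$ with the following property. Let $n$ be arbitrary, let $P$ have input marginal $\gamma_n$, and let $Z$ have independent standard Gaussian entries. With probability at least $1-\delta$,*
$$
\bigl|\mathcal R_p^*(P^Z,\varepsilon)-\mathcal R_p^*(P,\varepsilon)\bigr|\le\delta\qquad\text{for every }p\in[1,\infty].
$$
*Consequently, $\mathcal R_p^*(P,\varepsilon)$ can be estimated to within $2\delta$, with probability at least $1-2\delta$, from $C(K,\varepsilon,\delta)$ nonadaptive label queries and in time linear in $n$.*

The proof appears in Appendix B.6. In particular, the subspace admits no substantially better classifier than the whole space, even when the classifier is chosen after seeing $Z$.

## 5. Conclusion

For inputs at bounded $\chi^2$-divergence from a standard Gaussian, Euclidean WDRO over all measurable hypotheses reduces to a problem of bounded dimension. The nonconvexity of multiclass robust classification is confined to that small problem. The error can therefore be minimized in polynomial time without a surrogate loss.

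These are structural and complexity results, and they do not give a practical training method. Our bounds on $m_0$, $L$, and $C$ come from an iterated regularity argument and have Ackermann-type growth. The proof also relies on the Euclidean norm and on the algebra of Hermite polynomials. We do not know whether $m_0$ can be made elementary, or whether Theorem 1 holds for all strongly log-concave inputs.

## Appendix A. Regular Systems of Gaussian Polynomials

### A.1 Preliminaries

Throughout, $\omega\sim\gamma_n$, and expectations of functions on $\mathbb R^n$ are taken under $\gamma_n$ unless $X\sim\mu$ is displayed. Let $\mathcal H_d$ be the span of the Hermite polynomials of total degree $d$. Write $\varphi_d$ for the projection of $\varphi$ onto $\mathcal H_d$, and $\varphi^{\le k}=\sum_{d\le k}\varphi_d$.

For a symmetric tensor $A$ of order $d$, let $I(A)$ be the element of $\mathcal H_d$ with leading term $(d!)^{-1/2}\langle A,x^{\otimes d}\rangle$. The map $I$ is an isometry onto $\mathcal H_d$. We use the following standard facts (Janson, 1997; Nourdin and Peccati, 2012).

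- **(G1)** We have $\mathbb E|\nabla\varphi|^2=\sum_dd\|\varphi_d\|_2^2$, and $\mathbb E\langle\nabla g,\nabla\varphi\rangle=d\,\mathbb E[g\varphi]$ for $g\in\mathcal H_d$. In particular, $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$. We set $\|\varphi\|_{1,2}^2=\mathbb E\varphi^2+\mathbb E|\nabla\varphi|^2$.
- **(G2)** Let $r\ge2$. A vector-valued polynomial $g$ of degree at most $k$ satisfies $\|g\|_r\le(r-1)^{k/2}\|g\|_2$. A 1-Lipschitz function satisfies $\|\varphi-\mathbb E\varphi\|_r\le C\sqrt r$.
- **(G3)** For $|a|\le1$, the operator $U_a\varphi(x)=\mathbb E\varphi(ax+\sqrt{1-a^2}\,\omega)$ multiplies $\mathcal H_d$ by $a^d$.
- **(G4)** By Wick's formula, $\mathbb E\prod_jI(A_j)$ equals $\prod_j(d_j!)^{-1/2}$ times a sum of full contractions. The sum runs over the pairings of all indices in which no two indices of the same tensor are paired.

For $1\le a<d$, let $A_{(a)}$ be $A$ written as an $n^a\times n^{d-a}$ matrix. Define the seminorm $\sigma(A)=\max_a\|A_{(a)}\|_{\rm op}$, with $\sigma(A)=0$ when $d=1$.

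For $\tau\in(0,1]$, a *$\tau$-regular system of degree at most $k$* is a map $q=(q_1,\dots,q_m)$ with
$$
q_i=I(A_i)/\sqrt{d_i}\in\mathcal H_{d_i},\qquad1\le d_i\le k,\qquad\sigma(A_i)\le\tau,
$$
where $I(A_1),\dots,I(A_m)$ are orthonormal. The empty system is allowed. Together with polynomials $F_1,\dots,F_r$ on $\mathbb R^m$, the system has *complexity at most $M\in\mathbb N$* if $m\le M$, each $F_j$ has degree at most $2^k$, and the absolute values of the coefficients of each $F_j$ sum to at most $M$.

### A.2 Decomposition into a regular system

The next lemma is a variant of the decomposition theorem of De and Servedio (2014). We include a proof of the form needed here.

**Lemma 7.** *Fix $k,r\in\mathbb N$, $B\ge1$, $\beta>0$, and a nonincreasing function $\tau:\mathbb N\to(0,1]$. There is $M_*$, independent of $n$, with the following property. Given polynomials $g_1,\dots,g_r$ on $\mathbb R^n$ of degree at most $k$ with $\|g_j\|_2\le B$, one can compute $M\le M_*$, a $\tau(M)$-regular system $q$ of degree at most $k$, and polynomials $F_j$, of complexity at most $M$, such that*
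$$\|g_j-F_j(q)\|_2\le\beta\qquad(j\in[r]).$$
*The number of operations is $n^{O(k)}$ times a constant independent of $n$.*

*Proof.* We use induction on $k$. For $k=1$, take an orthonormal basis of the span of the linear parts. Now let $k\ge2$, put $b=\beta/3$, and write $(g_j)_k=I(A_j)$. We use thresholds $1=\theta_0\ge\theta_1\ge\cdots>0$, which are specified in Part 3.

**Part 1: splitting the top degree.** Start with the space $\mathcal V=\{0\}$ of symmetric tensors. In stage $s=0,1,\dots$, repeat the following step as long as some residual $A_j-\mathrm{proj}_{\mathcal V}A_j$ has $\sigma>\theta_s$. Take the top unit singular vectors $U,V$ of a matrix attaining $\sigma$, and add the symmetrization of $U\otimes V$ to $\mathcal V$. The tensors $U$ and $V$ are symmetric because the residual is.

The added tensor has norm at most one. Its inner product with the residual exceeds $\theta_s$, and the residual is orthogonal to $\mathcal V$ and has norm at most $B$. Hence the step raises the energy $\sum_j|\mathrm{proj}_{\mathcal V}A_j|^2$ by at least $\theta_s^2$, and the added tensor lies at distance at least $\theta_s/B$ from the previous space.

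Let $\mathcal V_s$ be the space at the end of stage $s$. The energy is at most $rB^2$, so $\mathcal V_s$ is spanned by at most $rB^2/\theta_s^2$ added tensors. The distance estimate bounds their Gram determinant from below. Unit vectors of $\mathcal V_s$ therefore have coefficients bounded in terms of $r,B,\theta_s$.

For some $s\le rB^2/b^2$, stage $s+1$ raises the energy by at most $b^2$. Stop after the first such stage, and put $A_j^\perp=A_j-\mathrm{proj}_{\mathcal V_{s+1}}A_j$. If $U$ has order $a$, then the top-degree part of $I(U)I(V)$ is $\binom ka^{1/2}I(\mathrm{Sym}(U\otimes V))$. Consequently,
$$
g_j=\Bigl(\sum_lc_{jl}I(U_l)I(V_l)+g_j'\Bigr)+I(A_j^\perp)+e_j,
\tag{4}
$$
where $l$ runs over the steps up to stage $s$, $\deg g_j'<k$, $\sigma(A_j^\perp)\le\theta_{s+1}$, and $\|e_j\|_2\le b$. The number of terms, the coefficients $c_{jl}$, and, by (G2), the norms $\|g_j'\|_2$ are bounded in terms of $k,r,B,\theta_s$.

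**Part 2: approximating the two main terms.** Apply the induction hypothesis to all the polynomials $I(U_l)$, $I(V_l)$, and $g_j'$ together. Their approximants have degree at most $k2^k$ on $\mathbb R^n$, so (G2) converts $L^2$ errors into $L^4$ errors. An accuracy depending only on $k,r,B,b,\theta_s$ therefore makes the resulting $L^2$ error in the bracket of (4) at most $b$. Let $M'$ be the complexity bound returned.

Next take the singular value decomposition of the map $c\mapsto\sum_jc_jA_j^\perp$, and keep the left singular vectors with singular value at least $b$. These are at most $r$ orthonormal tensors, and every $A_j^\perp$ lies within $b$ of their span. Each has the form $\sum_jc_jA_j^\perp$ with $|c|\le1/b$, and so has $\sigma\le\sqrt r\,\theta_{s+1}/b$.

Append these tensors to the system. Their polynomials lie in $\mathcal H_k$, so they are orthogonal to the earlier ones. By (4), the total error is at most $3b=\beta$. The complexity is at most $M=C_s(M')^2$, where the integer $C_s$ depends only on $k,r,B,\theta_s$.

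**Part 3: choosing the thresholds.** Run the induction in Part 2 with the function $M'\mapsto\tau(C_s(M')^2)$. It gives a bound $M'\le M_s'$ that depends on $\theta_s$ but not on $\theta_{s+1}$. We may therefore define
$$\theta_{s+1}=\min\bigl\{\theta_s,\ b\,\tau(C_s(M_s')^2)/\sqrt r\bigr\}.$$
The whole system is then $\tau(M)$-regular. Since $s$ is bounded, so are $M$ and the number of steps. Each step is linear algebra in dimension $n^{O(k)}$. ∎

### A.3 Regular systems are locally almost affine

Fix a $\tau$-regular system $q$ of degree at most $k$ with $m\le M$. Let $J(x)$ be the $n\times m$ matrix with columns $\nabla q_i(x)$, and put
$$
\Gamma=J^\top J,\qquad h(x)=\max_i\|\nabla^2q_i(x)\|_{\rm op}.
$$
By (G1), $\mathbb E\Gamma=\mathrm{Id}$. In the rest of this appendix, $C$ depends only on $k$ and $M$. By (G2), every fixed moment of $|q|$ and of $\|J\|_{\rm op}$ is bounded by such a constant.

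The first estimate below is the computation behind second-order Poincaré inequalities on Wiener chaos (Chatterjee, 2009; Nourdin et al., 2009).

**Lemma 8.** *For every $R>0$,*
$$
\mathbb Eh^4\le C\tau,\qquad
\mathbb E\|\Gamma-\mathrm{Id}\|_{\rm op}^2\le C\tau^{1/2},\qquad
\mathbb E\sup_{|v|\le R}h(\omega+v)^2\le Ce^{R^2}\tau^{1/2}.
$$

*Proof.* Fix $i$ with $d=d_i\ge2$, and write $A=A_i$. Up to a factor depending on $d$, entry $(j,l)$ of $\nabla^2q_i$ is $I(A_{jl\,\cdot})$. By (G4), $\mathbb E\operatorname{tr}[(\nabla^2q_i)^4]$ is a combination of boundedly many full contractions of four copies of $A$, with bounded coefficients.

Because of the trace, copy 1 shares an index with copy 2 and an index with copy 4. Hence copies 1 and 2 share $a$ indices for some $1\le a<d$. Their contraction has norm at most $\|A_{(a)}\|_{\rm op}|A|\le\tau$. The contraction of copies 3 and 4 has norm at most one. By Cauchy–Schwarz, each full contraction is at most $\tau$ in absolute value. This proves the first estimate.

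Since $|\nabla\Gamma_{ij}|\le h\,(|\nabla q_i|+|\nabla q_j|)$, the second estimate follows from the first, Hölder's inequality, and the variance bound in (G1).

The entries of $\nabla^2q_i$ lie in $\mathcal H_{d-2}$. By (G3) and a Gaussian change of measure,
$$
\nabla^2q_i(x+v)=2^{(d-2)/2}\,\mathbb E\Bigl[\nabla^2q_i\Bigl(\frac{x+\omega}{\sqrt2}\Bigr)e^{\langle v,\omega\rangle-|v|^2/2}\Bigr].
$$
Cauchy–Schwarz gives $\sup_{|v|\le R}h(x+v)^2\le2^ke^{R^2}U_{1/\sqrt2}(h^2)(x)$. Integrating in $x$ proves the third estimate. ∎

### A.4 Resampling along affine slices

Define the slice through $\omega$ by
$$
\lambda_\omega(t)=\omega+J(\omega)\bigl(t-q(\omega)\bigr),\qquad t\in\mathbb R^m.
$$
It satisfies $\lambda_\omega(q(\omega))=\omega$. Let $T$ be independent of $\omega$, with independent coordinates $T_i\sim N(0,1/d_i)$. The next lemma says that replacing the position $q(\omega)$ on the slice by the fresh position $T$ barely changes the joint law of the point and its position.

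**Lemma 9.** *Let $\Psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be 1-Lipschitz, with $|\mathbb E\Psi(\omega,T)|\le1$. If $(q,F)$ has complexity at most $M$, then*
$$
\bigl|\mathbb E[\Psi(\omega,q(\omega))F(q(\omega))]-\mathbb E[\Psi(\lambda_\omega(T),T)F(T)]\bigr|\le C\tau^{1/8}.
$$

*Proof.* For $a\in(0,1]$, a 1-Lipschitz function on a Euclidean space is uniformly within $a$ of a smooth 1-Lipschitz function whose Hessian has operator norm $O(1/a)$, with a constant independent of the dimension. This is the regularization of Lasry and Lions (1986), followed by mollification. Replace $\Psi$ by this approximation, at a cost of $Ca$.

Put
$$u(\omega,t)=\Psi(\lambda_\omega(t),t)F(t),\qquad t_s=\cos s\cdot q(\omega)+\sin s\cdot T.$$
The two expectations in the lemma are the values of $\mathbb Eu(\omega,t_s)$ at $s=0$ and $s=\pi/2$.

Write $\partial_i=\partial/\partial t_i$, and let $D_i=\langle\nabla q_i(\omega),\nabla_\omega\rangle$ act with $t$ fixed. All derivatives below are evaluated at $(\omega,t_s)$. Gaussian integration by parts in $T$, and (G1) in $\omega$, give
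$$
\mathbb E[T_i\,\partial_iu]=\frac{\sin s}{d_i}\,\mathbb E\,\partial_i^2u,
\qquad
\mathbb E[q_i\,\partial_iu]=\frac1{d_i}\,\mathbb E\Bigl[D_i\partial_iu+\cos s\sum_j\Gamma_{ij}\,\partial_j\partial_iu\Bigr].
$$
Since $dt_s/ds=\cos s\cdot T-\sin s\cdot q$, it follows that
$$
\frac d{ds}\mathbb Eu(\omega,t_s)=-\sum_i\frac{\sin s}{d_i}\,\mathbb E\Bigl[D_i\partial_iu+\cos s\sum_j(\Gamma-\mathrm{Id})_{ij}\,\partial_j\partial_iu\Bigr].
\tag{5}
$$

Now
$$\partial_iu=\bigl(\langle\nabla_x\Psi,\nabla q_i\rangle+\partial_i\Psi\bigr)F+\Psi\,\partial_iF,$$
where $\Psi$ and its partial derivatives are evaluated at $(\lambda_\omega(t),t)$. This depends on $\omega$ only through $\lambda_\omega(t)$ and $\nabla q_i(\omega)$. Their derivatives are
$$
D_i\lambda_\omega(t)=-\sum_j(\Gamma-\mathrm{Id})_{ij}\nabla q_j+\sum_j(t_j-q_j)\,\nabla^2q_j\,\nabla q_i,
\qquad
D_i\nabla q_i=\nabla^2q_i\,\nabla q_i.
$$
Every term therefore contains a factor $\Gamma-\mathrm{Id}$ or a Hessian of some $q_j$. Also,
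$$|\Psi(\lambda_\omega(t),t)|\le|\Psi(\omega,0)|+\|J\|_{\rm op}|t-q|+|t|.$$
Hence the integrand in (5) is at most
$$a^{-1}\bigl(h+\|\Gamma-\mathrm{Id}\|_{\rm op}\bigr)\,W$$
in absolute value, where $W$ is a polynomial, depending only on $k$ and $M$, in $|q|$, $\|J\|_{\rm op}$, $|T|$, and $|\Psi(\omega,0)|$.

By (G2) and the normalization of $\Psi$, we have $\mathbb EW^2\le C$. Lemma 8 and Cauchy–Schwarz now bound (5) by $C\tau^{1/4}/a$. Integrate in $s$ and take $a=\tau^{1/8}$. ∎

## Appendix B. Proofs of Main Results

### B.1 From a regular system to an encoder and a decoder

We call $(q,F_1,\dots,F_K)$ a *$\beta$-model* of $P$ if
$$
\bigl|\mathbb E[(\rho_y-F_y(q))\,\varphi]\bigr|\le\beta\|\varphi\|_{1,2}\qquad\text{for all }y\in[K]\text{ and all }\varphi\text{ with }\|\varphi\|_{1,2}<\infty.
\tag{6}
$$

**Proposition 10.** *For all $k,M,B$ and $\beta\in(0,1)$, there are $\tau_0,\kappa\in(0,1]$ with the following property. Suppose that $P\in\mathcal P(n,K,B)$ has a $\beta$-model of complexity at most $M$ whose system is $\tau_0$-regular of degree at most $k$. Then there is a 1-Lipschitz map $\Pi:\mathbb R^n\to\mathbb R^m$ such that:*

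1. *$\mathbb E|\Pi(X)-q(X)|\le\beta$, and with probability at least $1-\beta$ we have $\Pi=q/(1+\kappa)$ on the closed ball of radius $1/\beta$ around $X$;*
2. *for some $\Lambda$ as in Theorem 1, inequality (2) holds with $\delta=7K\beta$;*
3. *for every $y$ and every 1-Lipschitz $\psi:\mathbb R^m\to[-1,1]$,*
$$\bigl|\mathbb E[\psi(\Pi(X))\mathbf 1\{Y=y\}]-\mathbb E[\psi(T)F_y(T)]\bigr|\le4\beta.$$

*Proof.* We write $o(1)$ for quantities that tend to zero with $\tau_0$, uniformly in $n$, $P$, the model, and the test functions.

**Part 1: the encoder.** Take $R\ge1/\beta$ and $\kappa\le1$, to be fixed shortly. Let $\mathcal G$ be the set of $x$ such that
$$
|q(x)|\le R,\qquad\|J(x)\|_{\rm op}\le1+\kappa/2,\qquad14R\sqrt m\sup_{|v|\le7R}h(x+v)\le\kappa.
$$
By Lemma 8, the last two conditions fail on a set of Gaussian measure $o(1)$. For $x\in\mathcal G$, the map $q$ is $(1+\kappa)$-Lipschitz on the ball of radius $7R$ around $x$.

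Let $\mathcal U$ be the union of the closed balls of radius $R$ centered in $\mathcal G$. Then $|q|\le3R$ on $\mathcal U$. Consider $z,z'\in\mathcal U$. If $|z-z'|\ge6R$, then $|q(z)-q(z')|\le|z-z'|$. Otherwise both points lie in one of the balls of radius $7R$. Thus $q/(1+\kappa)$ is 1-Lipschitz on $\mathcal U$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, and project onto the ball of radius $3R$, to obtain $\Pi$.

We have $|\Pi-q|\le\kappa|q|$ on $\mathcal G$, $|\Pi-q|\le4|q|^2/R$ on $\{|q|>R\}$, and $|\Pi-q|\le4R$ elsewhere. By Cauchy–Schwarz,
$$
\mathbb E|\Pi(X)-q(X)|\le B\bigl(\kappa\sqrt M+C/R+o(1)\bigr),
\qquad
\mu(\mathcal G^c)\le B\bigl(M/R^2+o(1)\bigr)^{1/2}.
$$
Choose $R$ large and $\kappa$ small, and then $\tau_0$ small. This proves statement 1.

**Part 2: the decoder.** Let $\varphi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with Gaussian mean zero, so that $\|\varphi\|_{1,2}\le2$. Put
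$$\bar\varphi(t)=\mathbb E\,\varphi(\lambda_\omega(t)).$$
This function is 1-Lipschitz, because $\mathbb E|J(\omega)v|^2=|v|^2$ for every $v$.

Lemma 9 with $F=1$ and $\Psi(x,t)=\varphi(x)$ gives $\mathbb E\bar\varphi(T)=o(1)$. We may therefore also apply it with $\Psi(x,t)=\bar\varphi(t)$, which gives $\mathbb E\bar\varphi(q)=o(1)$. Moreover, $\mathbb E|\nabla(\bar\varphi\circ q)|^2\le\mathbb E\|\Gamma\|_{\rm op}\le1+o(1)$. By (G1), $\|\bar\varphi\circ q\|_{1,2}\le2$ for small $\tau_0$.

The same two applications of Lemma 9, now with $F=F_y$, give
$$
\mathbb E[\varphi\,F_y(q)]=\mathbb E[\bar\varphi(T)F_y(T)]+o(1)=\mathbb E[\bar\varphi(q)F_y(q)]+o(1).
$$
Using (6) at both ends, we obtain
$$
\bigl|\mathbb E[\varphi\,\rho_y]-\mathbb E[\bar\varphi(q)\,\rho_y]\bigr|\le4\beta+o(1)\le5\beta.
$$
Take $\omega$ independent of $(X,Y)$. The two expectations on the left are then $\mathbb E[\varphi(X)\mathbf 1\{Y=y\}]$ and $\mathbb E[\varphi(\lambda_\omega(q(X)))\mathbf 1\{Y=y\}]$. Their difference does not change when a constant is added to $\varphi$. Kantorovich–Rubinstein duality, applied to each label, yields
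$$
W_1\bigl(P,\mathrm{Law}(\lambda_\omega(q(X)),Y)\bigr)\le5K\beta.
$$

We make three modifications, each of which moves the decoded point by at most $\beta$ in expectation.

- Replace $J(\omega)$ by $J(\omega)/\max\{1,\|J(\omega)\|_{\rm op}\}$, which makes the affine map 1-Lipschitz. The cost is at most $\mathbb E[\|\Gamma(\omega)-\mathrm{Id}\|_{\rm op}|q(X)-q(\omega)|]=o(1)$.
- Replace $q(X)$ by $\Pi(X)$, using statement 1.
- Approximate the integrable coefficients of the random affine map in $L^1$ by finitely many of their values.

The resulting $\Lambda$ has error at most $5K\beta+3\beta\le7K\beta$. This proves statement 2.

**Part 3: the encoded law.** For small $\tau_0$, we have $\|\psi\circ q\|_{1,2}\le2$. Replacing $\Pi$ by $q$ costs $\beta$, replacing $\rho_y$ by $F_y(q)$ costs $2\beta$, and replacing $q$ by $T$ costs $o(1)$ by Lemma 9. This proves statement 3. ∎

By decreasing it if necessary, we take $\tau_0=\tau_0(k,M,B,\beta)$ to be nonincreasing in $M$.

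### B.2 Proof of Theorem 1

Put $\beta=\delta/(7K)$, so that $B/\sqrt k\le\beta/2$. By (G1),
$$
\bigl|\mathbb E[(\rho_y-\rho_y^{\le k})\varphi]\bigr|\le B\|\varphi-\varphi^{\le k}\|_2\le\frac B{\sqrt k}\|\varphi\|_{1,2}.
\tag{7}
$$

For each normalized Hermite polynomial $H$ of degree at most $k$, the corresponding coefficient of $\rho_y$ is $\mathbb E[H(X)\mathbf 1\{Y=y\}]$. Estimate it by an empirical mean. There are at most $(n+1)^k$ such polynomials, and $\mathbb EH(X)^2\le B\|H\|_4^2\le B3^k$. By Markov's inequality, $\lceil16B3^k(n+1)^k/(\beta^2\delta)\rceil$ samples give polynomials $g_y$ with
$$\sum_y\|g_y-\rho_y^{\le k}\|_2^2\le\beta^2/16$$
with probability at least $1-\delta$.

On this event, $\|g_y\|_2\le B+1$ for every $y$. If that norm bound fails, the algorithm returns the zero map. Otherwise, apply Lemma 7 to the $g_y$, with accuracy $\beta/4$ and $\tau(M)=\tau_0(k,M,B,\beta)$. On the event above, (7) shows that the result is a $\beta$-model of $P$.

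Proposition 10 now supplies $\Pi$ and $\Lambda$, with $m\le M_*$. The algorithm returns $\widehat\Pi=q/(1+\kappa)$, for which $\mathbb E|\widehat\Pi(X)|\le B\|q\|_2\le B\sqrt m$. ∎

### B.3 Proof of Corollary 2

We first record three comparisons. They hold for every loss, which we suppress from the notation.

**Lemma 11.**

(a) *If $S$ is 1-Lipschitz, then $\mathcal R_p(f\circ S;P,\varepsilon)\le\mathcal R_p(f;S_\#P,\varepsilon)$.*

(b) *For a finite mixture, $\sum_jw_j\mathcal R_p(f;P_j,\varepsilon)\le\mathcal R_p(f;\sum_jw_jP_j,\varepsilon)$.*

(c) *If $\overline W(P,P')\le\alpha^2$ with $\alpha\in(0,1]$, then $\mathcal R_p(f;P',\varepsilon)\le\mathcal R_p(f;P,\varepsilon+\alpha)+\alpha$.*

*Proof.* For (a), push a feasible coupling forward by $S$. For (b), mix feasible couplings.

For (c), let $W_p(P',Q)\le\varepsilon$. Glue optimal couplings to obtain $(\zeta,\zeta',\zeta'')$ with marginals $P,P',Q$. The event $d(\zeta,\zeta')>\alpha$ has probability at most $\alpha$. Leave $\zeta$ in place on this event, and move it to $\zeta''$ otherwise. The displacement is at most $\alpha+d(\zeta',\zeta'')$, so its $L^p$ norm is at most $\varepsilon+\alpha$. The expected loss is at least that under $Q$ minus $\alpha$. ∎

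The first inequality of the corollary is (a) with $S=\Pi$. For the second, let $\Lambda$ take the values $\Lambda_j$ with probabilities $w_j$, and let $P'$ be the decoded law in (2). For every $f$, parts (a), (b), and (c) give
$$
\mathcal R_p^*(\Pi_\#P,\varepsilon)\le\sum_jw_j\mathcal R_p(f\circ\Lambda_j;\Pi_\#P,\varepsilon)\le\mathcal R_p(f;P',\varepsilon)\le\mathcal R_p(f;P,\varepsilon+\sqrt\delta)+\sqrt\delta.
$$
Take the infimum over $f$. ∎

### B.4 Proof of Proposition 4

We use two classical results, both of which are presented in Villani (2003).

- **Strassen's theorem (Strassen, 1965).** For a compact set $\mathcal C\subset\mathbb R^n\times\mathbb R^n$, the maximum of $\pi(\mathcal C)$ over couplings of $\mu$ with itself equals the infimum of $\mu(A^c)+\mu(\mathcal C(A))$ over closed sets $A$. Here $\mathcal C(A)=\{x':(x,x')\in\mathcal C\text{ for some }x\in A\}$.
- **Displacement convexity (McCann, 1997).** If $(X_0,X_1)$ is an optimal coupling for the quadratic cost, then the relative entropy of $(1-s)X_0+sX_1$ with respect to $\gamma_n$ is convex in $s\in[0,1]$.

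**Case 1: $p=\infty$.** We show that, for every $t>0$,
$$
\mathcal R_\infty^*(P,(1+t)\varepsilon)\le\mathcal R_\infty^*(P,\varepsilon)+12B\sqrt t.
\tag{8}
$$
Fix a classifier $f$, and let $S_y$ be the closed set of points at distance at least $\varepsilon$ from $\{f\ne y\}$. Different sets $S_y$ are at distance at least $2\varepsilon$, as one sees by considering midpoints. A point outside $S_y$ can be moved measurably, by less than $\varepsilon$, into a countable dense subset of $\{f\ne y\}$. Hence $P(X\notin S_Y)\le\mathcal R_\infty(f;P,\varepsilon)$. At an arbitrarily small cost in probability, we may assume that the $S_y$ are compact.

Let $\mathcal C$ consist of the pairs that lie in different sets $S_y$ and have distance at most $2(1+t)\varepsilon$. Let $a$ be the value in Strassen's theorem. Deleting $A^c\cup\mathcal C(A)$ from the $S_y$ removes every pair in $\mathcal C$. Compact subsets of what remains are then more than $2(1+t)\varepsilon$ apart, so a single classifier is robustly correct on all of them at radius $(1+t)\varepsilon$. By inner regularity,
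$$\mathcal R_\infty^*(P,(1+t)\varepsilon)\le P(X\notin S_Y)+a.$$

It remains to bound $a$, which we may assume positive. Split the labels at random into two groups. For some split, a maximizing coupling gives mass at least $a/4$ to $\mathcal C\cap(S\times S')$, where $S$ and $S'$ are the corresponding unions of the $S_y$.

Normalize this part of the coupling, and couple its marginals optimally for the quadratic cost. In the new coupling, every pair has length at least $2\varepsilon$, and the mean length is at most $2(1+t)\varepsilon$. By Markov's inequality, at least half of the mass has length at most $2(1+2t)\varepsilon$. Condition on this event. The result $(X_0,X_1)$ is still an optimal coupling, and its marginals are at most $(8/a)\mu$.

By Jensen's inequality, both marginals have relative entropy at most $\log(64B^2/a^2)$. By displacement convexity, so does $X_s=(1-s)X_0+sX_1$. Any Borel set containing $X_s$ almost surely therefore has Gaussian measure at least $a^2/(64B^2)$.

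On the other hand, the triangle inequality gives
$$
2\varepsilon s-4\varepsilon t(1-s)\le\operatorname{dist}(X_s,S)\le2\varepsilon s+4\varepsilon ts.
$$
These intervals are disjoint for the values $s=0,2t,4t,\dots$ in $[0,1]$, of which there are at least $1/(2t)$. Hence $a^2\le128B^2t$, which proves (8).

**Case 2: $p\le t^{-1/2}$.** If $W_p(P,Q)\le(1+t)\varepsilon$ and $w=(1+t)^{-p}$, then $wQ+(1-w)P$ is within $\varepsilon$ of $P$. The error of any classifier therefore increases by at most $1-w\le pt\le\sqrt t$ between the two radii.

**Case 3: $t^{-1/2}<p<\infty$.** A coupling of budget $(1+t)\varepsilon$ moves a point farther than $(1+t^{1/4})(1+t)\varepsilon$ with probability at most $(1+t^{1/4})^{-p}\le t^{1/4}$. Cancel these moves, and use (8) together with $\mathcal R_\infty^*\le\mathcal R_p^*$. This gives
$$
\mathcal R_p^*(P,(1+t)\varepsilon)\le\mathcal R_\infty^*(P,(1+3t^{1/4})\varepsilon)+t^{1/4}\le\mathcal R_p^*(P,\varepsilon)+22Bt^{1/8}.\qquad∎
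$$

### B.5 Proof of Theorem 5

Choose $\alpha\le\varepsilon/6$ such that
$$
5\alpha+(1+\varepsilon)\alpha^2+22B(6\alpha/\varepsilon)^{1/8}\le\delta.
\tag{9}
$$
We can take $1/\alpha$ polynomial in $B,\varepsilon,1/\varepsilon,1/\delta$. The complexity claims then follow from Theorem 1, because $|G|$, $N$, and the cost of Step 4 are bounded independently of $n$.

**Part 1: the empirical law.** Suppose that Step 1 succeeds, and let $\Pi$ be the associated 1-Lipschitz map. Each of the events $\widehat\Pi(X)\ne\Pi(X)$ and $|\widehat\Pi(X)|>B\sqrt m/\alpha^2$ has probability at most $\alpha^2$. Outside them, rounding moves $\Pi(X)$ by at most $\alpha^2$. Hence
$$\overline W\bigl(\Pi_\#P,(\mathrm{rd}\circ\widehat\Pi)_\#P\bigr)\le3\alpha^2.$$
Let $P_N$ be the empirical law of the $(t_i,y_i)$. Its expected total variation distance from $(\mathrm{rd}\circ\widehat\Pi)_\#P$ is at most $\sqrt{K|G|/N}\le\alpha^3$. With overall probability at least $1-\alpha^2-\alpha\ge1-\delta$, Step 1 therefore succeeds and
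$$\overline W(P_N,\Pi_\#P)\le(2\alpha)^2.$$

**Part 2: an upper bound on the error.** For $t\in G$ and any $t'$, we have $|\mathrm{rd}(t')-t|\le|t'-t|+\alpha^2$. Rounding thus turns any coupling from $P_N$ of budget $\varepsilon+2\alpha$ into a feasible point of (3) at radius $\varepsilon+3\alpha$. By Lemma 11(a) and (c),
$$
\mathcal R_p(\widehat c\circ\mathrm{rd}\circ\Pi;P,\varepsilon)\le\mathcal R_p(\widehat c\circ\mathrm{rd};P_N,\varepsilon+2\alpha)+2\alpha\le v+2\alpha.
$$
An attack of budget $\varepsilon$ moves $X$ farther than $\alpha^{-2}$ with probability at most $\varepsilon\alpha^2$. So $\Pi$ and $\widehat\Pi$ differ at the attacked point with probability at most $(1+\varepsilon)\alpha^2$, and
$$
\mathcal R_p^*(P,\varepsilon)\le\mathcal R_p(\widehat f;P,\varepsilon)\le v+2\alpha+(1+\varepsilon)\alpha^2.
\tag{10}
$$

**Part 3: comparison with the optimum.** Every classifier on $\mathbb R^m$ restricts to a labeling of $G$, and every feasible point of (3) is an admissible attack. By Lemma 11(c) and Corollary 2,
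$$
v\le\mathcal R_p^*(P_N,\varepsilon+3\alpha)\le\mathcal R_p^*(\Pi_\#P,\varepsilon+5\alpha)+2\alpha\le\mathcal R_p^*(P,\varepsilon+6\alpha)+3\alpha.
$$
Proposition 4 bounds the last expression by $\mathcal R_p^*(P,\varepsilon)+3\alpha+22B(6\alpha/\varepsilon)^{1/8}$. Together with (9) and (10), this proves both claims. ∎

### B.6 Proof of Theorem 6

We show that $P$ and $P^Z$ have models with the same degrees $d_i$ and the same polynomials $F_y$.

Fix a small $\beta\in(0,1/4)$, and put $\beta'=2\sqrt\beta$ and $k=\lceil\beta^{-4}\rceil$. Choose a nonincreasing function $\tau$ such that
$$
2\tau(M)^{1/4}\le\tau_0(k,M,1,\beta'),\qquad Mk\,\tau(M)\le\beta.
$$
Here $\rho_y=\eta_y$. Apply Lemma 7 to the polynomials $\rho_y^{\le k}$ with accuracy $\beta$, and abbreviate $\tau=\tau(M)$. By (7), the result $(q,F)$ is a $\beta'$-model of $P$.

Write $\bar\xi=\xi/|\xi|$. For every fixed $\xi\ne0$, the vector $Z\bar\xi$ has law $\gamma_n$. In this proof, limits are taken as $L\to\infty$, and they are uniform in $n$ and $P$.

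**Part 1: a regular system on the subspace.** Let $Z_1,\dots,Z_L$ be the columns of $Z$. For a tensor $A=A_i$ of order $d$ in the system, define
$$
\widehat A_{j_1\dots j_d}=L^{-d/2}\langle A,Z_{j_1}\otimes\dots\otimes Z_{j_d}\rangle
$$
when the indices are distinct, and set the other entries to zero. The inner product depends only on the set $S=\{j_1,\dots,j_d\}$, and we denote it by $A(Z_S)$. As $S$ varies, these random variables are orthonormal. Their moments are bounded by (G2).

For two tensors of the same order, $\langle\widehat A_i,\widehat A_j\rangle$ has mean $\langle A_i,A_j\rangle+O(1/L)$. Its variance is $O(1/L)$, because terms with disjoint index sets are independent.

Next expand $\mathbb E\operatorname{tr}[(\widehat A_{(a)}\widehat A_{(a)}^\top)^2]$ as an average over $2d$ indices. If all the indices are distinct, the term equals $\operatorname{tr}[(A_{(a)}A_{(a)}^\top)^2]\le\tau^2$. The other terms are bounded and form a fraction $O(1/L)$ of the total. Hence $\mathbb E\sigma(\widehat A)^4\le k\tau^2+o(1)$. By Markov's inequality, $\sigma(\widehat A_i)\le\tau^{1/4}$ for all $i$ with probability at least $1-\beta-o(1)$.

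Orthonormalize the $\widehat A_i$ within each degree. This changes them by $o(1)$ in probability. With probability at least $1-\beta-o(1)$, we obtain a $2\tau^{1/4}$-regular system $q'$ on $\mathbb R^L$ with the same degrees as $q$.

We now compare $q'(\xi)$ with $q(Z\bar\xi)$. Write $\xi_S=\prod_{j\in S}\xi_j$. By the definition of $I$ and Wick's formula,
$$
I(\widehat A)(\xi)=\sqrt{d!}\,L^{-d/2}\sum_SA(Z_S)\,\xi_S,
\qquad
\mathbb E_Z\bigl[I(A)(Z\bar\xi)\,A(Z_S)\bigr]=\sqrt{d!}\;\bar\xi_S.
$$
With $e(\xi)=d!\,L^{-d}\sum_S\xi_S^2$, these identities give
$$
\mathbb E_Z\bigl(I(A)(Z\bar\xi)-I(\widehat A)(\xi)\bigr)^2=1-2e(\xi)\bigl(\sqrt L/|\xi|\bigr)^d+e(\xi).
$$
For $\xi\sim\gamma_L$, both $e(\xi)$ and $\sqrt L/|\xi|$ tend to one in probability, and $\mathbb Ee(\xi)\le1$. By Fatou's lemma, the expectation of the right side tends to zero.

Thus $\|q(Z\bar\xi)-q'(\xi)\|_{L^2(\gamma_L)}\to0$ in probability over $Z$. All fixed higher moments of both maps are bounded in probability, so Hölder's inequality gives
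$$
\|F_y(q(Z\bar\xi))-F_y(q'(\xi))\|_{L^2(\gamma_L)}\to0\quad\text{in probability}.
\tag{11}
$$

**Part 2: the model survives restriction.** The class densities of $P^Z$ are $\rho_y(Z\bar\xi)$. Write $\rho_y-F_y(q)=g+g'$, where $g=\rho_y-\rho_y^{\le k}$ and $\|g'\|_2\le\beta$. The function $\xi\mapsto g'(Z\bar\xi)$ has expected $L^2(\gamma_L)$ norm at most $\beta$.

Put $\tilde g(\xi)=g(Z\bar\xi)$ and $a=1-\beta^2$. Let $\xi,\xi'$ be standard Gaussian vectors with correlation $a^2$. Given these vectors, $Z\bar\xi$ and $Z\bar\xi'$ are standard Gaussian with correlation $\langle\bar\xi,\bar\xi'\rangle$, which tends to $a^2$ in probability. By (G3),
$$
\mathbb E_Z\|U_a\tilde g\|_2^2=\sum_{d>k}\|g_d\|_2^2\,\mathbb E\langle\bar\xi,\bar\xi'\rangle^d\le\mathbb E|\langle\bar\xi,\bar\xi'\rangle|^k=a^{2k}+o(1)\le\beta^2+o(1).
$$
Since $(1-a^d)^2\le d\beta^2$, every $\varphi$ on $\mathbb R^L$ satisfies $\|\varphi-U_a\varphi\|_2\le\beta\|\varphi\|_{1,2}$. Therefore
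$$
|\mathbb E_\xi[\tilde g\varphi]|\le\bigl(\|U_a\tilde g\|_2+\beta\|\tilde g\|_2\bigr)\|\varphi\|_{1,2},
$$
and $\mathbb E_Z\|\tilde g\|_2\le1$.

For each $y$, the contributions of $g$ and $g'$ to the constant in (6) thus have total expectation at most $3\beta+o(1)$. By Markov's inequality, (11), and Part 1, the pair $(q',F)$ is a $\beta'$-model of $P^Z$, with $q'$ a $\tau_0$-regular system, with probability at least $1-\beta-3K\sqrt\beta-o(1)$.

**Part 3: comparison of the optimal errors.** On this event, apply Proposition 10 to both models, obtaining encoders $\Pi$ and $\Pi'$. Statement 3 compares both encoded laws with the same quantities $\mathbb E[\psi(T)F_y(T)]$. Kantorovich–Rubinstein duality for the metric $\min\{d,1\}$ gives
$$
\overline W(\Pi_\#P,\Pi'_\#P^Z)\le8K\beta'=:\alpha^2.
$$
Take $\beta$ small enough that $\alpha\le\min\{1,\varepsilon/2\}$. By statement 2, Corollary 2, and Lemma 11(c), every $p$ satisfies
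$$
\mathcal R_p^*(P,\varepsilon)\le\mathcal R_p^*(\Pi_\#P,\varepsilon)\le\mathcal R_p^*(\Pi'_\#P^Z,\varepsilon+\alpha)+\alpha\le\mathcal R_p^*(P^Z,\varepsilon+2\alpha)+2\alpha.
$$
By Proposition 4, this is at most $\mathcal R_p^*(P^Z,\varepsilon)+2\alpha+22(2\alpha/\varepsilon)^{1/8}$. The same argument applies with $P$ and $P^Z$ exchanged. Choosing $\beta$ small and then $L$ large proves the first assertion.

Finally, one sample from $P^Z$ costs one label query, at a location chosen independently of all previous answers. Running Algorithm 1 on $P^Z$, in dimension $L$, proves the second assertion. ∎
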